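# A Speed Limit for Uniform Laws of Averages under Absolute Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F_n$ be the empirical distribution function of a stationary, absolutely regular process with continuous marginal distribution function $F$. We show that, whatever the mixing rate,
$$\Big(\frac{n\log n}{\log\log n}\Big)^{1/2}\sup_t|F_n(t)-F(t)|\to\infty\quad\text{in probability.}$$
The normalization is exact. Some such processes converge faster than i.i.d. ones, and any lower bound of larger order fails for one of them along a subsequence. For balls in the $s$-dimensional torus and processes with uniform marginal, the same holds with $(\log n)^{1/s}$ in place of $\log n$.

## 1 Introduction

A uniform law of averages says that the relative frequencies of all the sets in a class $\mathcal C$ approach their probabilities together. For a stationary process $\{X_i\}$ with marginal $P$, it asserts that
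$$\sup_{C\in\mathcal C}\Big|\frac1n\sum_{i=1}^nI_C(X_i)-P(C)\Big|\tag{1}$$
tends to zero. When $\mathcal C$ consists of the half-lines, (1) is the Kolmogorov–Smirnov statistic $D_n$. It has order $n^{-1/2}$ for i.i.d. observations with a continuous marginal.

Nobel and Dembo (1993) proved that, for permissible classes with an integrable envelope, a uniform law for the i.i.d. process passes to every absolutely regular process with the same marginal. Dependence of this kind therefore never destroys a uniform law. We ask how much it can improve one. Ergodic dependence can improve it a great deal: rotation by the golden mean has $D_n=O(n^{-1}\log n)$.

In this paper we answer the question for half-lines with a continuous marginal, and for balls in the $s$-dimensional torus with uniform marginal. The critical rate is
$$\tau_n=\Big(\frac{\log\log n}{n(\log n)^{1/s}}\Big)^{1/2},\tag{2}$$
with $s=1$ for half-lines. Theorem 1 shows that the ratio of (1) to $\tau_n$ tends to infinity in probability for every absolutely regular process. Theorem 2 constructs absolutely regular processes that beat the rate $n^{-1/2}$. Together they identify all the sequences that can replace $\tau_n$ in Theorem 1: exactly those that are $O(\tau_n)$.

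Earlier work on rates under absolute regularity, such as Yu (1994) and Doukhan, Massart and Rio (1995), gives upper bounds and central limit theorems under conditions on the mixing coefficients. The closest restrictions we know that need no mixing rate concern a single sum. Under strong mixing, divergent norming constants that yield a nondegenerate limit law are at least $n^{1/2-o(1)}$ (Ibragimov and Linnik (1971), Chapter 18). For Gaussian sequences, the Ibragimov–Solev criterion for absolute regularity limits the variation of the logarithm of the spectral density across scales (Ibragimov and Rozanov (1978), Chapter IV). That criterion suggested the role of $\log n$ here, although we assume neither Gaussian structure nor a limit law.

Without stationarity and mixing much more is possible. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019) obtain $D_n=O(n^{-1}\log^3n)$ by thinning an i.i.d. sequence online. For the discrepancy of arbitrary point sets with respect to balls, and for stratified sampling, see Beck and Chen (1987) and Montgomery (1994). The rate (2) has the form of the error bound for stratified sampling with $\log n$ strata.

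## 2 Preliminaries

Let $P$ be Lebesgue measure on $\mathbb T^s=\mathbb R^s/\mathbb Z^s$, and let $\mathcal B$ be the class of open balls of $\mathbb T^s$. For a finite signed measure $\mu$ put $\|\mu\|_{\mathcal B}=\sup_{B\in\mathcal B}|\mu(B)|$. Balls with rational center and radius give the same supremum, so measurability causes no difficulty. Throughout, $\{X_i\}_{i\in\mathbb Z}$ is strictly stationary with marginal $P$, and
$$\Delta_n=\frac1n\Big\|\sum_{i=1}^n(\delta_{X_i}-P)\Big\|_{\mathcal B}.$$

For probability laws we write $\mu\le\Lambda\nu+\varepsilon$ if $\mu(A)\le\Lambda\nu(A)+\varepsilon$ for all events $A$. When $\Lambda=1$ we say that $\mu$ is within $\varepsilon$ of $\nu$. The coefficient $\beta(k)$ is the least $\varepsilon$ for which the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ is within $\varepsilon$ of the product of its marginals. The process is absolutely regular if $\beta(k)\to0$.

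We use two elementary facts about a law $\mu$ within $\varepsilon$ of $\nu$.

(a) If $\nu$ is a product of two laws, then $\mu$ is within $3\varepsilon$ of the product of its own marginals.

(b) Outside a set of $\mu$-probability at most $2\varepsilon$, we have $\mu\le2\nu$.

The next lemma is due to Berbee (1979). The one after it is due to Kleitman (1970); see also Bollobás (1986), Chapter 4.

**Lemma 1** *Let $V,Y$ take values in standard Borel spaces, with joint law within $\varepsilon$ of the product of its marginals. There is a function $Y^*$ of $V$, $Y$ and an independent uniform variable such that $Y^*$ has the law of $Y$, is independent of $V$, and satisfies $\mathbb P\{Y^*\ne Y\}\le\varepsilon$.*

We apply Lemma 1 successively along a sequence, letting $V$ contain all earlier variables and all earlier auxiliary uniforms.

**Lemma 2** *If $h$ vectors in a seminormed space have seminorm at least $y>0$, then any open ball of radius $y/2$ contains at most $\binom h{\lfloor h/2\rfloor}\le2^h(h+1)^{-1/2}$ of their $2^h$ subset sums.*

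If $(Z,Y)$ has law $\mu$ on a product of standard Borel spaces, let $\mu^{(2)}$ denote the law of $(Y,Y')$, where $Y'$ is a conditionally independent copy of $Y$ given $Z$.

**Lemma 3** *If $\mu\le\Lambda\nu+\varepsilon$ with $0<\varepsilon<1$, then $\mu^{(2)}\le\Lambda^2\varepsilon^{-1}\nu^{(2)}+3\varepsilon$. If $\Lambda=1$, then $\mu^{(2)}\le\nu^{(2)}+3\varepsilon$.*

**Proof of Lemma 3:** Let $p,\tilde p$ be the densities of $Z$ under $\mu,\nu$ with respect to a common measure $\lambda$. Let $\pi_z,\tilde\pi_z$ be the conditional laws of $Y$. The minimum of $\mu$ and $\Lambda\nu$ has mass at least $1-\varepsilon$. It has the form $p(z)\sigma_z(dy)\lambda(dz)$, with $\sigma_z\le\pi_z$ and $p\sigma_z\le\Lambda\tilde p\tilde\pi_z$.

The measure $\int p\,(\sigma_z\times\sigma_z)\,d\lambda$ is dominated by $\mu^{(2)}$ and has mass at least $1-2\varepsilon$. For the first claim restrict the integral to $\{p\ge\varepsilon\tilde p\}$. For the second multiply the integrand by $\min(1,p/\tilde p)$. Either operation loses mass at most $\varepsilon$, and what remains is dominated by $\Lambda^2\varepsilon^{-1}\nu^{(2)}$ or by $\nu^{(2)}$, respectively. □

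## 3 A Lower Bound for Absolutely Regular Processes

In this section $\{X_i\}$ is absolutely regular. Fix $k_0$ with $\beta(k_0)\le1/100$. Positive constants $c,C,c_1,\dots$ depend only on $s$ and $k_0$.

Without a mixing rate we have no useful control of the moments of partial sums. We get around this by observing the sums through noise and drawing a second copy of the process consistent with the observations. The difference between the two copies is then a difference of two i.i.d. sequences. Conditioning an absolutely regular process on noisy observations is familiar in filtering theory; see Tong and van Handel (2014).

Let $R$ be a large even integer and $d=R^s$. Index the coordinates of $\mathbb R^d$ by the points $a$ of the grid of mesh $1/R$ in $\mathbb T^s$. Let $\Phi$ be the Fejér kernel with coefficients $\hat\Phi(q)=\prod_j(1-2|q_j|/R)^+$, and put
$$g(x)=\big(d^{-1}\Phi(x-a)\big)_a\in\mathbb R^d.$$
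The coordinates of $g$ are nonnegative and sum to one. The coordinate $a$ is at least $b=5^{-s}$ on the cube of side $1/R$ centered at $a$.

Put $m=\lfloor\gamma d\rfloor$ and $r=(m+1)k_0$, where $\gamma$ will be fixed in Lemma 5. Given an integer $K\ge1$, let block $i$ consist of the times $iKr<t\le(i+1)Kr$, and let $S_i$ be the sum of $g(X_t)$ over that block. Let $N_i$ be i.i.d. vectors, independent of $X$, with independent coordinates. Each coordinate is a sum of $K$ independent variables of density $\frac12e^{-|x|}$.

Put $Z_i=S_i+N_i$, and let $(X',N')$ be a conditionally independent copy of $(X,N)$ given the whole sequence $Z$. The construction is stationary under shifts by one block. With $W=N/\sqrt{2K}$ and $W'=N'/\sqrt{2K}$,
$$S'_i-S_i=\sqrt{2K}\,(W_i-W'_i).\tag{3}$$
Each of $W,W'$ has i.i.d. centered entries with variance one and fourth moment at most six. Writing $|\cdot|$ for the Euclidean norm, define
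$$V_K(L)=E\Big|\sum_{i=1}^L(W_i-W'_i)\Big|^2.$$

**Lemma 4** *For each $\varepsilon\in(0,1)$ there are $k,\Lambda,K_0$, not depending on $d$, such that the following holds for large $d$. After $W_0$ and $W'_0$ are changed by vectors of length at most $k$, the law $\mu$ of $(W,W')$ satisfies*
$$\mu\le\Lambda\nu+\varepsilon\ \text{ if }K=1,\qquad \mu\le\nu+\varepsilon\ \text{ if }K\ge K_0.$$
*Here $\nu$ is a law under which each sequence is distributed like $W$, and the pairs with $i\le0$ are independent of the pairs with $i>0$.*

**Proof of Lemma 4:** Choose $k$ with $\beta(k)\le\varepsilon/6$. Let $G$ be the sum of $g(X_t)$ over the last $k$ times of block $0$, so that $\|G\|_1=k$. Let $X^\circ$ be $X$ with those times deleted, and let $\tilde N$ be $N$ with $N_0$ replaced by $N_0+G$. Then $Z$ is a function of $(X^\circ,\tilde N)$. Let $\nu_0$ be the law under which $\tilde N$ and the two halves of $X^\circ$ are independent, each half has its true law, and $\tilde N$ has the law of $N$.

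If $K=1$, the conditional law of $\tilde N$ given $X$ is at most $e^k$ times the law of $N$. By (b), the law of $(X^\circ,\tilde N)$ is at most $2e^k\nu_0+\varepsilon/3$.

For general $K$, the density $p_K$ of a noise coordinate is symmetric and unimodal, so its translate by $x$ is within $|x|p_K(0)$ of it. Since $p_K(0)\to0$, the law of $(X^\circ,\tilde N)$ is within $\beta(k)+kp_K(0)\le\varepsilon/3$ of $\nu_0$ for large $K$.

Now apply Lemma 3 to $(Z,\tilde N)$. Under $\nu_0$ its two halves are independent, and they remain so when the conditionally independent copy is adjoined. □

**Lemma 5** *The constant $\gamma>0$ can be chosen so that $V_1(1)\ge cd$ for all large $d$.*

**Proof of Lemma 5:** Lemma 1 gives i.i.d. variables $U_1,\dots,U_m$ with law $P$, independent of $(X_t)_{t\le0}$, such that $\mathbb P\{U_j\ne X_{jk_0}\}\le1/100$. Take the auxiliary uniforms independent of $(X,N,X',N')$. Call $j$ useful if $U_j=X_{jk_0}$ and no other $U_i$ lies in the same cube. If $\gamma\le1/20$, then by Markov's inequality at least half the indices are useful with probability at least $0.8$.

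The set $T=\{a:S'_0(a)\ge b/2\}$ has at most $2r/b$ elements. Let $\mathcal E$ be the event that at least $m/4$ of the $U_j$ lie in cubes centered at points of $T$. By conditional independence $\mathbb P(\mathcal E)=E\chi(U,Z)$, where $0\le\chi\le1$ and, for every $z$,
$$\int\chi(u,z)\,P^m(du)\le2^m(2r/bd)^{m/4}.$$

The joint law of $U$, $(X_t)_{t\le0}$ and $(X_t)_{t>r}$ is within $1/100$ of the product of the three marginals. Discard the exceptional set in (b). Next replace $Z_0$ by $N_0$, at the cost of a factor $e^{\|S_0\|_1}=e^r$. Under the product law, the modified $Z$ is independent of $U$. Hence
$$\mathbb P(\mathcal E)\le0.02+2e^r2^m(2r/bd)^{m/4}.$$
As $r\le2k_0m\le2k_0\gamma d$, the last term tends to zero if $\gamma$ is small enough.

If half the indices are useful and $\mathcal E$ fails, at least $m/4$ coordinates of $S_0-S_0'$ exceed $b/2$. This has probability at least $1/2$ for large $d$, and (3) gives the result. □

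The next lemma shows that this variance cannot be removed in $O(d)$ doublings of the sample size. It is the source of the $\log n$ in (2).

**Lemma 6** *Fix $\varepsilon$ and take $K_0$ from Lemma 4. Suppose that $K=1$ and $J\ge1$ is fixed, or that $K\ge K_0$ is fixed and $J=J(d)\ge1$ is arbitrary. Then, as $d\to\infty$,*
$$2^{-J}V_K(2^{J+1})\ge V_K(1)-C\sqrt\varepsilon\,(d+\sqrt{dJ})-o(d).$$

**Proof of Lemma 6:** For intervals $A,B\subset\mathbb Z$ write $W_A=\sum_{i\in A}W_i$ and
$$[A,B]=\langle W_A,W'_B\rangle+\langle W'_A,W_B\rangle.$$
For a dyadic interval $I$, let $I^-$ and $I^+$ be its left and right neighbors of the same length. Put $e(I)=\frac12[I,I]+[I,I^+]$. Expanding squares gives
$$V_K(2|I|)-V_K(|I|)=2d|I|-2Ee(I).\tag{4}$$

Put $f(I)=[I^-,I^+]$ if $I$ is the left half of its parent, and $f(I)=[I^-,I^+\cup I^{++}]$ otherwise. If $I$ has halves $A,B$, in that order, then $e(I)=e(A)+e(B)+f(B)+f(B^+)$. Summing this identity over dyadic subintervals gives, for $|I|=2^l$,
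$$\sum_{I'\subsetneq I}f(I')=e(I)-\sum_{i\in I}e(\{i\})+\sum_{j<l}\big(f(I_{(j)})-f((I^+)_{(j)})\big).\tag{5}$$
Here $I_{(j)}$ is the leftmost subinterval of $I$ of length $2^j$. The last sum has mean zero by stationarity.

Choose $t$ uniformly in $\{0,\dots,2^J-1\}$, independently of everything else. Let $I_l$ be the dyadic interval of length $2^l$ containing $t$, and put
$$w_l=\sum_{j=l}^{J-1}2^{-j}f(I_j),\qquad w^*=\max_{0\le l<J}|w_l|.$$
By (4) and (5),
$$2^{-J}V_K(2^{J+1})\ge V_K(1)-2E[\{0\},\{1\}]-2Ew_0.\tag{6}$$

*The sums under $\nu$.* Fix $t$ and shift $\nu$ so that the index $0$ moves to $t$. Each $f(I_j)$ has the form $[A_j,B_j]$, where $A_j$ has length $2^j$ and lies to the left of $t$, and $B_j\subset(t,t+3\cdot2^j)$. Thus the $w_l$ do not involve the index $t$, and $E_\nu w_0=0$.

Let $O_a=\{i:2^a\le i-t<2^{a+1}\}$. For fixed $u\ge0$ and varying $j$, the variables
$$2^{-j}\langle W_{A_j},W'_{B_j\cap O_{j+1-u}}\rangle$$
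are independent and centered given the left half of $(W,W')$. Each has second moment at most $2^{1-u}d$. Apply Doob's inequality, sum over $u$, and repeat with $W,W'$ exchanged. This gives
$$E_\nu(w^*)^2\le CdJ.\tag{7}$$

*Stopping.* We must avoid paying for the exceptional set of Lemma 4 once at each scale. Put
$$\Psi(I)=|I|^{-1}\Big(|f(I)|+\Big|\sum_{I'\subsetneq I}f(I')\Big|\Big),\qquad\psi(A)=|W_A|^2+|W'_A|^2.$$
We have $|[A,B]|\le(\psi(A)+\psi(B))/2$. By (5), $|I|\Psi(I)$ is at most a sum of terms $\psi(A)$ over intervals of total length at most $C|I|$. Under the true law, $\psi(A)$ has mean $2d|A|$ and standard deviation at most $C\sqrt d\,|A|$. So $\Psi(I)$ is at most $Cd$ plus a variable of $L^2$ norm at most $C\sqrt d$. It follows that $\Psi^*=\max_{l<J}\Psi(I_l)$ has $L^2$ norm at most $C(d+\sqrt{dJ})$.

Let $T>0$. On $\{w^*>T\}$ let $l$ be the largest index with $|w_l|>T$. For fixed $(W,W')$, the set of $t$ giving a specified $l$ is a union of dyadic intervals $I$ of length $2^l$. On such an interval the average of $w_0$ is
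$$w_{l+1}+|I|^{-1}\sum_{I'\subseteq I}f(I'),$$
which is at most $T+\Psi(I)$ in absolute value. Therefore
$$|Ew_0|\le|E(w_0;w^*\le T)|+T\,\mathbb P\{w^*>T\}+C(d+\sqrt{dJ})\,\mathbb P\{w^*>T\}^{1/2}.\tag{8}$$

If $K=1$ and $J$ is fixed, take $T=d^{3/4}$. By Lemma 4 and (7), $\mathbb P\{w^*>T\}\le\varepsilon+o(1)$, so $|Ew_0|\le C\sqrt\varepsilon\,d+o(d)$.

If $K\ge K_0$, take $T=\sqrt{dJ/\varepsilon}$. Then $\mathbb P\{w^*>T\}\le C\varepsilon$. Since $E_\nu w_0=0$, the first term in (8) is at most $2\varepsilon T+CdJ/T$. Hence $|Ew_0|\le C\sqrt\varepsilon(d+\sqrt{dJ})$.

Finally, the modification in Lemma 4 changes $[\{0\},\{1\}]$ by $O(k\sqrt d)$ in $L^2$. The modified variable has second moment at most $4d$ under $\nu$, and at most $Cd^2$ under $\mu$ for large $d$. Splitting at the level $d^{3/4}$ bounds its absolute mean by $C\sqrt\varepsilon\,d+o(d)$. The lemma follows from (6). □

We now combine the two cases of Lemma 6. The first case, with Lemma 5, gives $V_1(K)\ge cKd$ for each fixed power of two $K\ge4$ and all large $d$. The constant $c$ does not depend on $K$.

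The model with parameter $K$ is obtained from the model with parameter $1$ by adding the observations in groups of $K$. This cannot decrease the mean conditional variance of the noise summed over a group. Two conditionally independent copies have mean squared distance equal to twice that variance, so $V_K(1)\ge V_1(K)/K\ge cd$.

The second case of Lemma 6 now yields a constant $c_1$ with the following property. For every $A<\infty$ and every sufficiently small $\varepsilon$, there is $K\ge K_0(\varepsilon)$ such that, for all large $d$,
$$V_K(L)\ge c_1Ld\qquad\text{whenever }L=2^{J+1},\ 1\le J\le Ad.\tag{9}$$

Two more lemmas take us from (9) to a supremum over balls. The first adapts the averaging over radii used by Beck and Montgomery. The second supplies the factor $\log\log n$.

**Lemma 7** *Let $\xi\in\mathbb R^d$ be centered, with covariance at most $4I$ and $E|\xi|^2\ge c_1d$. For large $d$ there is a linear map $\Theta$ on $\mathbb R^d$, of Euclidean operator norm at most one, such that $E|\Theta\xi|^2\ge c_2d$ and*
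$$\Big\|\Theta\int g\,d\mu\Big\|_\infty\le CR^{-(s-1)/2}\|\mu\|_{\mathcal B}\tag{10}$$
*for every finite signed measure $\mu$.*

**Proof of Lemma 7:** Let $\eta>0$ be a small constant. Let $\Pi$ be the product de la Vallée Poussin kernel whose coefficients equal one for $\|q\|_\infty\le\lceil\eta R\rceil$ and vanish for $\|q\|_\infty\ge2\lceil\eta R\rceil$. Then $\kappa=\Phi-\Phi*\Pi$ has $L^1$ norm at most $1+3^s$. Let $B_\rho$ be the ball of radius $\rho\in[1/8,1/4]$ about the origin, and put
$$(\Theta_\rho y)(a)=R^{-(s-1)/2}\sum_{a'}(\kappa*I_{B_\rho})(a-a')\,y(a').$$
Averaging over the grid integrates exactly any trigonometric polynomial of degree less than $R$ in each variable. Hence
$$(\Theta_\rho g(x))(a)=R^{-(s-1)/2}(\Phi*\kappa*I_{B_\rho})(a-x),$$
which gives (10) for $\Theta_\rho$.

The characters of the grid, indexed by integer vectors $q\in(-R/2,R/2]^s$, diagonalize $\Theta_\rho$. The eigenvalues are $R^{(s+1)/2}\hat\kappa(q)\hat I_{B_\rho}(q)$. The standard Bessel asymptotics give
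$$\hat I_{B_\rho}(q)=\pi^{-1}\rho^{(s-1)/2}|q|^{-(s+1)/2}\Big(\cos\big(2\pi\rho|q|-\tfrac{(s+1)\pi}4\big)+O(|q|^{-1})\Big).$$
So all the eigenvalues are bounded by a constant depending on $\eta$ and $s$. For $3\eta R\le\|q\|_\infty\le(\frac12-\eta)R$, their squares averaged over $\rho$ are bounded below by a positive constant of the same kind.

There are at most $C\eta d$ other frequencies, and they contribute at most $4C\eta d$ to $E|\xi|^2$. Choose $\eta$ to make this less than $c_1d/2$. Then $E|\Theta_\rho\xi|^2\ge cd$ for some $\rho$, and a constant multiple of $\Theta_\rho$ has all the required properties. □

**Lemma 8** *Let $M\ge2$ be an integer. Let $\zeta_1,\dots,\zeta_h$ be i.i.d. centered vectors with $M^h$ coordinates and covariance at most $4I$. If $E\zeta_1(a)^+\ge\sigma$ for every $a$, then*
$$E\max_a\sum_j\zeta_j(a)\ge h(\sigma-10M^{-1/2}).$$

**Proof of Lemma 8:** Start with all the coordinates. At step $j$ retain the fraction $1/M$ of the surviving coordinates on which $\zeta_j$ is largest, and let $Q_j$ be the smallest retained value. At the last survivor, the sum is at least $\sum_jQ_j$.

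Let $x,y,z^2$ be the averages of $\zeta_j^+,\zeta_j,\zeta_j^2$ over the survivors before step $j$. By the Cauchy–Schwarz inequality,
$$x\le Q_j^++zM^{-1/2},\qquad y\le(1-M^{-1})Q_j+zM^{-1/2}.$$
Hence $Q_j\ge x-2|y|-3zM^{-1/2}$. These survivors number at least $M$ and are independent of $\zeta_j$. Thus $Ex\ge\sigma$, $E|y|\le2M^{-1/2}$ and $Ez\le2$. □

**Theorem 1** *For every stationary, absolutely regular process on $\mathbb T^s$ with marginal $P$, the ratio $\Delta_n/\tau_n$ tends to infinity in probability.*

**Proof:** Fix $\delta\in(0,1)$ and an integer $\ell\ge1$, and let $n$ be large. Let $R$ be the least even integer exceeding $(\delta\log n)^{1/s}$. Let $M$ be a large constant, chosen below, and let $h$ be the largest integer with $M^h\le c_2d/8$. Thus $h$ has order $\log d$.

Take $\varepsilon$ small and $K$ as in (9), with $A=2/\delta$. Let $L$ be the largest power of two for which $n_1=h(L+1)Kr\le n/(2\ell)$. Then $n_1\ge n/(4\ell)$, and (9) applies to $L$.

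Divide $h(L+1)$ consecutive blocks into $h$ runs of $L$ blocks, each followed by one spare block. Let $\omega_j,\omega'_j$ be the sums of $W,W'$ over run $j$, divided by $\sqrt L$. Put $\xi_j=\omega_j-\omega'_j$, and take $\Theta$ from Lemma 7 for $\xi_1$.

Apply Lemma 4 at the spare blocks, followed by (a) and Lemma 1. We obtain i.i.d. pairs $(\omega_j^*,\omega_j'^*)$ distributed like $(\omega_1,\omega_1')$. They agree with $(\omega_j,\omega'_j)$ outside a random set $\mathcal D$ of indices with $E|\mathcal D|\le3\varepsilon h$. Put $\xi_j^*=\omega_j^*-\omega_j'^*$.

The coordinates of $\Theta\xi_1$ are centered, with variance at most $4$ and bounded fourth moment. At least $c_2d/8$ of them have variance at least $c_2/2$. By Hölder's inequality, the positive parts of these have mean at least some $c_3$. Choose $M$ with $10M^{-1/2}\le c_3/2$. Lemma 8 gives
$$E\Big\|\sum_j\Theta\xi_j^*\Big\|_\infty\ge c_3h/2.\tag{11}$$

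Next we bound the effect of $\mathcal D$. Each coordinate of $\Theta\omega_j$ has moment generating function at most $e^{\lambda^2}$ for $|\lambda|\le\sqrt L$. Summing over signs, coordinates and subsets $D\subset\{1,\dots,h\}$ gives, for $0<\lambda\le\sqrt L$,
$$E\max_D\exp\Big(\lambda\Big\|\sum_{j\in D}\Theta\omega_j\Big\|_\infty-\lambda^2|D|\Big)\le2^{h+1}d.\tag{12}$$
Jensen's inequality with $\lambda=\varepsilon^{-1/2}$ yields $E\|\sum_{j\in\mathcal D}\Theta\omega_j\|_\infty\le C\sqrt\varepsilon\,h$. The same holds for $\omega'$, $\omega^*$ and $\omega'^*$, since each sequence has the law of $\omega$.

For small $\varepsilon$, (11) therefore implies that $\|\sum_j\Theta\xi_j\|_\infty$ has mean at least $c_3h/4$. By (12) with $\lambda=1$, its second moment is at most $Ch^2$. By the Paley–Zygmund inequality it exceeds $ch$ with probability at least $c$. On the same scale, the spare blocks contribute a vector of expected length at most $2h\sqrt{d/L}$, which tends to zero.

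Let $Y$ and $Y'$ be the sums of $\delta_{X_t}-P$ and $\delta_{X'_t}-P$ over the $n_1$ times under consideration. By (3) and (10), there is $p>0$ such that, with probability at least $2p$,
$$\|Y-Y'\|_{\mathcal B}\ge cR^{(s-1)/2}h\sqrt{KL}\ge c\Big(\frac{n_1\log d}R\Big)^{1/2}\ge2y_n,$$
where
$$y_n=c_4\,\ell^{-1/2}\delta^{-1/(2s)}\,n\tau_n.$$
The constants $p$ and $c_4$ do not depend on $\delta$ or $\ell$. Since $Y$ and $Y'$ have the same law,
$$\mathbb P\{\|Y-\mu\|_{\mathcal B}\ge y_n\}\ge p\quad\text{for every fixed }\mu.\tag{13}$$

It remains to raise this probability toward one. Generate $\ell$ independent copies of $Y$ by first drawing $\ell$ independent pairs of independent copies, and then choosing one member of each pair by a fair coin. By (13), each pair is $y_n$-separated with probability at least $p$. If $H$ pairs are separated, Lemma 2 bounds the conditional probability that the sum lies in a given open ball of radius $y_n/2$ by $(H+1)^{-1/2}$. The mean of this bound is at most $(\ell p)^{-1/2}$.

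Choose $k$ with $\ell\beta(k)\le1/\ell$. Split $\{1,\dots,n\}$ into $\ell$ stretches of length $n_1$, each followed by a gap of length $k$, and a remainder. As in Lemma 2 of Nobel and Dembo (1993), the joint law of the stretches and the remainder is within $\ell\beta(k)$ of the product of their laws. The gaps contribute at most $\ell k$ to the norm. Hence
$$\mathbb P\{n\Delta_n<y_n/2-\ell k\}\le(\ell p)^{-1/2}+1/\ell$$
for all large $n$. Take $\ell$ large to make the right side small, and then take $\delta$ small to make $y_n/(n\tau_n)$ large. □

## 4 Absolutely Regular Processes that Approach the Bound

Let $d(n)\ge2$ be defined for $n\ge2$, and suppose that
$$d(n)\text{ is nondecreasing},\qquad\frac{d(n)}{\log^2n}\text{ is nonincreasing},\qquad\sum_n\frac{d(n)}{n\log^2n}<\infty.\tag{14}$$
The tail of the series from $n$ on is at least $d(n)/\log n$, so $d(n)=o(\log n)$. Constants in this section may depend on $s$ and $d(\cdot)$ unless they are called absolute.

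We make adjacent stretches of length about $n$ slightly antithetic, in the sense of Hammersley and Morton (1956), in about $d(n)$ Fourier coefficients. Let $Q$ contain one member of each pair $\pm q$ of nonzero elements of $\mathbb Z^s$, and put $Q_n=\{q\in Q:|q|^s\le d(n)\}$. Then $|Q_n|\le Cd(n)$.

Put $\rho(n)=A/\log n$ for $n\ge n_0$, and $\rho(n)=0$ otherwise. The absolute constant $A$ is chosen in Lemma 11. After that, $n_0\ge3$ is chosen so that $\rho(n)|Q_n|\le1/20$ for all $n$.

Give the boundary between the times $i$ and $i+1$ a height $H_i$, the heights being i.i.d. uniform. Call a finite interval of times a *node* if both of its end boundaries are higher than all of its inner boundaries. A node of length at least two splits at its highest inner boundary into two nodes, its children. Almost surely every finite set lies in a node. This is the Cartesian tree of Vuillemin (1980).

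For an interval $I$ let $u_q(I)$ be the complex sign of $\sum_{i\in I}\exp(2\pi\mathrm i\,q\cdot x_i)$, with $\operatorname{sgn}0=0$. Define $p_I=1$ for single times. For a node $I$ with children $I',I''$ put
$$p_I=\varphi_I\,p_{I'}\,p_{I''},\qquad\varphi_I=1-\rho(|I|)\operatorname{Re}\sum_{q\in Q_{|I|}}u_q(I')\overline{u_q(I'')}.\tag{15}$$
We have $|\varphi_I-1|\le1/20$. Each $p_I$ is invariant under a common translation of all the $x_i$, so the $u_q(I)$ are centered and orthogonal under $p_I$. By induction, $p_I$ is a probability density with marginals $p_{I'}$ and $p_{I''}$.

These densities therefore define a conditional law for $\{X_i\}$ given the heights. The resulting process is stationary with marginal $P$.

**Lemma 9** *This process is absolutely regular.*

**Proof of Lemma 9:** Define a comparison process as follows. Cut the time axis at boundary $0$, at the records of $H_1,H_2,\dots$, and at the records of $H_{-1},H_{-2},\dots$. The pieces are nodes. Fill them independently according to the densities $p_I$. The two halves of this process are independent.

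Let $I_1\subset I_2\subset\cdots$ be the nodes containing both $0$ and $1$. For $l\ge2$, the interval $I_l\setminus I_{l-1}$ is one of the pieces just described. In the original process, given the heights and the values on $I_{l-1}$, its density is $\varphi_{I_l}p_{I_l\setminus I_{l-1}}$. By orthogonality, the relative entropy of this density with respect to $p_{I_l\setminus I_{l-1}}$ is at most
$$\int(\varphi_{I_l}-1)^2\,p_{I_l\setminus I_{l-1}}\le\rho(|I_l|)^2\,|Q_{|I_l|}|.$$

Suppose that $I_1\subset(-k,k]$, and let $I_j$ be the last of these nodes contained in that interval. Apply the chain rule over $l>j$. Given the heights, the relative entropy of the two processes outside $(-k,k]$ is then at most the sum of the displayed bounds over all $l$ with $|I_l|>k$.

A given interval of length $m$ is a node with probability $2/(m(m+1))$. So the expected number of $I_l$ of length $m$ is at most $2/m$. Pinsker's inequality and (a) give
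$$\beta(2k+1)\le3\,\mathbb P\{I_1\not\subset(-k,k]\}+C\Big(\sum_{m>k}\frac{d(m)}{m\log^2m}\Big)^{1/2}\to0.\qquad\square$$

Let $\mu_n$ be the law of the values on an interval of length $n$, given that it is a node. Write $E_n$ for expectation under $\mu_n$, and $S(f)=\sum_if(x_i)$. The highest inner boundary is uniformly located, and the relative orders of the heights on its two sides are independent. Thus $\mu_n$ is the average over $a=1,\dots,n-1$ of the laws $\varphi\cdot(\mu_a\times\mu_{n-a})$, with $\varphi$ as in (15).

**Lemma 10** *Let $0.45\le\alpha\le1/2$. Suppose that $|f|\le B$ and $E_a|S(f)|^2\le B^2a^{2\alpha}$ for all $a\le n$. Then for every integer $p\ge1$,*
$$(E_n|S(f)|^p)^{1/p}\le200\,p^{1-\alpha}Bn^\alpha.$$

**Proof of Lemma 10:** Put $m_p(a)=E_a|S(f)|^p/(p!B^p)$. We show by induction on $a\le n$ that, for all $p\ge1$,
$$m_p(a)\le M_p(a):=200^{p-1}a^{\alpha p}p^{-2}(p!)^{-\alpha}.$$
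The hypotheses give this when $a=1$ or $p\le2$. Otherwise, since $\varphi\le1.05$,
$$m_p(a)\le\frac{1.05}{a-1}\sum_{i=1}^{a-1}\sum_{j=0}^pm_j(i)\,m_{p-j}(a-i).$$
By convexity, the average of $(i/a)^{\alpha p}$ is at most $1/(1+\alpha p)\le1/2.35$. This handles the terms $j=0$ and $j=p$.

For the other terms use $\binom pjx^j(1-x)^{p-j}\le1$ with $x=i/a$, together with $\sum_{0<j<p}j^{-2}(p-j)^{-2}\le14p^{-2}$. Altogether,
$$m_p(a)\le1.05\,(2/2.35+14/200)\,M_p(a)\le M_p(a).\qquad\square$$

**Lemma 11** *Let $v_q(n)=E_n|S(e^{2\pi\mathrm i\,q\cdot x})|^2$ for $q\ne0$. Then $v_q(n)\le n$. If $A$ is large enough, then also $v_q(n)\le Cn|q|^2d(n)^{-2/s}$ for $n\ge2$.*

**Proof of Lemma 11:** Fix $q\in Q$. Write $v=v_q$ and $w(n)=E_n|S(e^{2\pi\mathrm i\,q\cdot x})|$. By translation invariance, only the frequency $q$ in (15) affects the cross term between the two children. Hence
$$v(n)=\frac1{n-1}\sum_{a=1}^{n-1}\big(2v(a)-\rho(n)I_{\{q\in Q_n\}}w(a)w(n-a)\big)=\frac{2(1-\theta_n)}{n-1}\sum_{a<n}v(a),$$
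where the second equality defines $\theta_n$. Since $w^2\le v$, we have $0\le\theta_n\le1/40$.

Put $G(n)=2\sum_{a\le n}v(a)/(n(n+1))$. Then $G(1)=1$, and
$$G(n)=\Big(1-\frac{2\theta_n}{n+1}\Big)G(n-1),\qquad v(n)=(1-\theta_n)\,nG(n-1).$$
It follows that $G(n)$ is nonincreasing, that $n^{0.1}G(n)$ is nondecreasing, and that $\frac{39}{40}nG(n)\le v(n)\le nG(n)\le n$.

Apply Lemma 10 with $\alpha=0.45$, $B^2=n^{0.1}G(n)$ and $p=3$. By Hölder's inequality, $w(n)\ge c\sqrt{nG(n)}$ with $c$ absolute. Since $G$ is nonincreasing, there is an absolute constant $c_0>0$ such that $\theta_n\ge c_0\rho(n)$ whenever $q\in Q_n$. Set $A=4/c_0$.

We may assume that $x=(|q|^s/d(n))^{1/2}\le1$. By (14), $q\in Q_j$ for $n^x\le j\le n$, and $x\log n$ is bounded away from zero. Therefore
$$G(n)\le\exp\Big(-4\sum_{\max(n_0,n^x)\le j\le n}\frac1{j\log j}\Big)\le Cx^4\le C|q|^2d(n)^{-2/s}.\qquad\square$$

**Theorem 2** *If $d(n)\ge2$ satisfies (14), there is a stationary, absolutely regular process on $\mathbb T^s$ with marginal $P$ such that*
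$$E\Delta_n\le C\Big(\frac{\log d(n)}{n\,d(n)^{1/s}}\Big)^{1/2}\quad\text{for all }n\ge2.$$

For example, take $s=1$ and $\eta>0$, and let $d(n)=\log n/(\log\log n)^{1+2\eta}$ for large $n$. The bound is then of order $(n\log n)^{-1/2}(\log\log n)^{1+\eta}$.

**Proof:** We use the process of Lemma 9 and first estimate the discrepancy under $\mu_n$. Put $R=d(n)^{1/s}$. For bounded $f$ with mean zero, translation invariance gives
$$E_a|S(f)|^2=\sum_{q\ne0}|\hat f(q)|^2v_q(a)\le a\|f\|_2^2.$$

If $f$ is the centered indicator of a ball, then $\|f(\cdot+y)-f\|_2^2\le C|y|$. Averaging over $y\in[-1/R,1/R]^s$ shows that
$$\sum_q|\hat f(q)|^2\min(1,|q|^2/R^2)\le C/R.$$
By (14), $d(a)\ge d(n)/4$ for $\sqrt n\le a\le n$. For these $a$, Lemma 11 gives $E_a|S(f)|^2\le Ca/R$.

We now use chaining. Let $\mathcal B_j$ consist of the balls whose center coordinates and radius are multiples of $2^{-j}$, with radius in $[0,s]$. There are at most $C2^{(s+1)j}$ of them. Link each ball of $\mathcal B_j$ to a ball of $\mathcal B_{j-1}$ from which it differs by a set of measure at most $C2^{-j}$. Every ball lies between two members of $\mathcal B_j$ whose measures differ by at most $C2^{-j}$.

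Put $j_0=\lfloor\log_2R\rfloor$ and $j_1=\lceil\log_2n\rceil$, with $n$ large. Let $\mathcal F_{j_0}$ be the centered indicators of the balls in $\mathcal B_{j_0}$. For $j>j_0$, let $\mathcal F_j$ be the centered differences of the indicators of linked balls. Then
$$\Big\|\sum_i(\delta_{x_i}-P)\Big\|_{\mathcal B}\le C+\sum_{j=j_0}^{j_1}\max_{f\in\mathcal F_j}|S(f)|.$$

Take $p=\lceil40(s+2)+\log R\rceil$ and $\alpha=\frac12-2(s+2)/p$. Each $f\in\mathcal F_j$ satisfies $|f|\le2$. Moreover, $E_a|S(f)|^2$ is at most $4a$ for all $a$, and at most $Ca2^{-j}$ for $\sqrt n\le a\le n$. So Lemma 10 applies with
$$B^2n^{2\alpha}=Cn\big(2^{-j}+n^{-2(s+2)/p}\big).$$
Since $p^{1-\alpha}\le C\sqrt p$,
$$E_n\max_{f\in\mathcal F_j}|S(f)|\le C\,2^{(s+1)j/p}\sqrt{pn}\,\big(2^{-j/2}+n^{-(s+2)/p}\big).$$
The sum over $j$ is at most $C\sqrt{pn}\,(R^{-1/2}+n^{-1/p}\log n)$. The second term is negligible, because $p=O(\log\log n)$ and $R=O(\log n)$. Thus
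$$E_n\Big\|\sum_i(\delta_{x_i}-P)\Big\|_{\mathcal B}\le C\Big(\frac{n\log d(n)}{d(n)^{1/s}}\Big)^{1/2}.\tag{16}$$

To pass to the stationary process, cut $\{1,\dots,n\}$ at the records of $H_0,H_1,\dots,H_n$ and at the records of $H_n,H_{n-1},\dots,H_0$. The pieces are nodes. The event that a given interval is a piece is independent of the relative order of its inner heights, so a piece of length $m$ has law $\mu_m$.

The boundaries $i$ and $i+m$ are consecutive records from the left with probability $1/((i+m)(i+m+1))$. Hence the expected number of pieces of length $m$, counting both directions, is at most $2/m$. Sum (16) over the pieces, treating $m\le\sqrt n$ and $m>\sqrt n$ separately. This gives
$$nE\Delta_n\le Cn^{1/4}+C\Big(\frac{n\log d(n)}{d(n)^{1/s}}\Big)^{1/2},$$
and the second term dominates. □

**Corollary** *Let $a_n>0$. Then $\Delta_n/a_n\to\infty$ in probability for every stationary, absolutely regular process with marginal $P$ if and only if $a_n=O(\tau_n)$. If $a_n/\tau_n$ is unbounded, some such process has $\liminf E\Delta_n/a_n=0$. The same statements hold for $D_n$, with $s=1$ in (2), for real-valued processes with any given continuous marginal distribution function $F$.*

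**Proof:** Sufficiency is Theorem 1. If $a_n/\tau_n$ is unbounded, choose $3\le n_1<n_2<\cdots$ with $a_{n_i}\ge2^i\tau_{n_i}$, and put
$$d(n)=2+\sum_i2^{-i}\log n_i\,\min\Big(1,\frac{\log^2n}{\log^2n_i}\Big).$$
The $i$th term contributes at most $2^{1-i}$ to the series in (14), and both monotonicity conditions hold. Since $d(n_i)\ge2^{-i}\log n_i$ and $d(n)=o(\log n)$, Theorem 2 gives
$$E\Delta_{n_i}\le C2^{i/(2s)}\tau_{n_i}=o(a_{n_i}).$$

For the last assertion, the maps $F$ and $F^{-1}$ carry processes with marginal $F$ to processes with uniform marginal and back, and they preserve absolute regularity. The balls of $\mathbb T^1$ are arcs, so $D_n\le\Delta_n\le2D_n$ almost surely. □

The Corollary settles which lower bounds hold for all large $n$. We do not know whether the summability condition in (14) is necessary for the upper bound of Theorem 2 to hold at every $n$.
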